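# Topological Entanglement Entropy Beyond the Hypergraph Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperedges let a min-cut model add a nonlocal constant to an area law, so one may ask whether they can account for topological entanglement entropy. We prove a 7-party inequality that holds on hypergraphs of every rank, and that fails on suitable regions of any two-dimensional state obeying an exact area law with topological term $\gamma>0$. When the parties are laid out along a planar graph with long enough interfaces, such a state has a hypergraph model precisely when the graph has no $K_4$ minor. Our main result is that, for bounded local dimension, the violation survives every finite-depth local circuit, whatever spurious topological entropy the circuit creates. On a large $N\times N$ window, every hypergraph model then misses some entropy by an amount of order $N^2$. The same method shows that CSS states over a fixed finite field that have a hypergraph model, with one party per qudit, have bounded entanglement width.

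## 1 Introduction

The Ryu–Takayanagi formula [1] turns entanglement entropy into a minimization problem. Its combinatorial content is captured by the holographic entropy cone, which consists of the min-cut functions of weighted graphs [2]. Bao, Cheng, Hernández-Cuenca and Su [3] enlarged this cone by admitting hyperedges, which carry the entanglement of GHZ states, and found that the result coincides with the stabilizer cone for up to 4 parties. The hypergraph cone was later shown to lie inside the stabilizer cone for any number of parties [4], and strictly so from 5 parties on [5]. The separating example in [5] is a state of six qubits. It leaves open which kinds of many-body entanglement a hypergraph can describe.

Topological order is a natural test case. In a gapped two-dimensional medium, the entropy of a region is expected to be proportional to its perimeter, less a constant $\gamma$ for each boundary curve [6, 7]. The perimeter term is the cut function of a graph. The correction is insensitive to the size of the region, and so is the contribution of a hyperedge. Indeed, section 5.4 of [3] suggests using a hyperedge for the topological part of the entropy in higher derivative gravity. We therefore ask: *can a hypergraph reproduce the entropies of a topologically ordered state?* We allow the model any number of bulk vertices, hyperedges of any rank, and any degree of nonlocality.

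We know of no earlier treatment of this question. The related evidence for ordinary graphs has been favorable. Bao, Cao, Walter and Wang [8] showed that exact area laws obey all holographic inequalities, and that the cyclic inequalities generalize the Kitaev–Preskill formula for $\gamma$. Naskar and Samal [9] argued that topological entropies obey all holographic facet inequalities on a subdivided disc in which each term contributes a single $-\gamma$. They left other geometries and spurious contributions open. Moreover, the toric code is a stabilizer state, so no inequality obeyed by stabilizer states [10] can exclude it. This includes the conditional Ingleton inequality, recently used to exclude hypergraph models of covariant holographic entropies [11].

In this work we answer the question in the negative for states with an exact area law and $\gamma>0$, and for all states obtained from them by finite-depth local circuits, assuming bounded local dimension. The obstruction is a single inequality on 7 parties, six of which are arranged like the edges of a tetrahedron. It is an entropic form of the classical fact that the cycle matroid of $K_4$ is not a gammoid [12]. Since graphs are hypergraphs, these states also violate a holographic entropy inequality.

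For an exact area law the violation is a short computation. Most of the work goes into making it survive a circuit. A finite-depth circuit can create *spurious* topological entropy, which need not decay with the size of the regions and can be much larger than $\gamma$ [13]. Kim, Levin, Lin, Ranard and Shi showed that its contribution to the Levin–Wen conditional mutual information is non-negative [14]. This does not suffice here, because conditional mutual informations enter our inequality with both signs. We construct a planar graph with so many tetrahedral minors that, by strong subadditivity and a bound on local entropy alone, the unfavorable terms are small on one of them. The construction also applies to CSS states with no geometry. Over a fixed field, it shows that large entanglement width excludes a hypergraph model for the individual qudits.

The rest of the paper proceeds as follows. Section 2 reviews hypergraph models, topological entanglement entropy and two results on matroids. Section 3 proves the inequality and evaluates it on exact area laws. Section 4 contains the construction that removes spurious contributions, and section 5 applies it to topological phases and CSS states. Section 6 discusses what remains open.

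## 2 Review of Min-Cuts and Topological Entropy

This section fixes notation and states the results we take from the literature. We write unions by juxtaposition and identify a one-element set with its element.

### 2.1 Hypergraph Models

A *hypergraph model* is a finite hypergraph with non-negative weights, whose boundary vertices are colored by the parties and by a purifier $O$. The weight of a cut $W$ is the total weight of the hyperedges that meet both $W$ and its complement. The entropy $S(I)$ is the least weight of a cut whose boundary vertices are exactly those colored by $I$. Merging parties, or merging them into $O$, gives another hypergraph model. Parties may be empty.

Consider an inequality $\sum_l\alpha_lS(I_l)\ge\sum_r\beta_rS(J_r)$ with positive coefficients, in which terms may be repeated. The *occurrence vectors* of a party are the two bit strings that record which $I_l$ and which $J_r$ contain it. For bit strings $x^1,\dots,x^k$, let $i^k_\alpha(x^1,\dots,x^k)$ be the total $\alpha$-weight of the positions at which they do not all agree.

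**Theorem 2.1** ([3], section 3.2). *Suppose that a map $f$ of bit strings takes the left occurrence vector of each party, and of $O$, to its right occurrence vector. Suppose also that*
$$i^k_\beta\big(f(x^1),\dots,f(x^k)\big)\le i^k_\alpha(x^1,\dots,x^k)$$
*for all $k$ and all $x^1,\dots,x^k$. Then the inequality holds on all hypergraph models.*

We will mostly condition on a fixed party $Z$ and work with $F(X)=S(ZX)$. This function is submodular, both for quantum states and for hypergraphs. For any submodular $F$ and disjoint sets $X,Y,W$, put
$$F(X|Y)=F(XY)-F(Y),\qquad I_F(X:Y|W)=F(X|W)-F(X|YW).$$
Submodularity says that $F(X|Y)$ is non-increasing in $Y$, so $I_F\ge0$. When $F(X)=S(ZX)$, the quantity $I_F(X:Y|W)$ is the conditional mutual information $I(X:Y|WZ)$. Subadditivity and the Araki–Lieb inequality then give
$$I_F(X:Y)\le 2S(X).\tag{2.1}$$

### 2.2 Topological Entanglement Entropy

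Tile the plane by hexagonal *cells*, each carrying a finite-dimensional Hilbert space. A *region* is a finite set of cells. Distances are measured in the adjacency graph of the cells, and two regions *touch* if their distance is at most 1.

Every region $X$ is a planar surface with boundary. We write $|\partial X|$ for its perimeter and $b(X)$ for its number of boundary curves. If $X$ has $c(X)$ components and Euler characteristic $\chi(X)$, then
$$b(X)=2c(X)-\chi(X).\tag{2.2}$$

**Definition 2.1.** A state $\sigma$ is a **fixed-point state** with topological term $\gamma$ if, for some constant $\alpha$ and every region $X$,
$$S_\sigma(X)=\alpha|\partial X|-\gamma\, b(X).\tag{2.3}$$

String-net ground states, including the toric code, have this form under the usual convention that a spin cut by a cell boundary is shared between the two cells [7]. There $\gamma$ is the logarithm of the total quantum dimension. By (2.3), a fixed-point state factorizes over regions that do not touch.

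A *circuit of depth $d$* consists of $d$ layers of non-overlapping unitary gates, each acting on one cell or on two adjacent cells. We do not assume translation invariance. Ancillas in a pure product state can be included in the cells without changing (2.3). Only finitely many gates affect any given region, so we may always take the circuit to be finite.

### 2.3 Cycle Matroids

Let $G=(V,E)$ be a graph. It will describe an arrangement of parties, and is distinct from any hypergraph that might model their entropies. For $X\subseteq E$, the *components of $X$* are those of the graph $(V,X)$. The cycle matroid of $G$ has rank function $r_G(X)=|V|-\#\{\text{components of }X\}$.

Two edges $e,f\notin X$ are *parallel given $X$* if they join the same two distinct components of $X$. In that case $I_{r_G}(e:f|X)=1$.

A matroid is a *gammoid* if its elements are vertices of a directed graph, and the rank of $X$ is the largest number of vertex-disjoint paths from $X$ to a fixed set of vertices. We use two known results.

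**Theorem 2.2** (Brylawski, Ingleton; see [12]). *The cycle matroid of a graph is a gammoid if and only if the graph has no $K_4$ minor.*

**Theorem 2.3** (Geelen, Gerards and Whittle [15]). *For every planar graph $G$ and finite field $\mathbb F_q$ there is a number $w$ such that every $\mathbb F_q$-representable matroid of branch-width greater than $w$ has the cycle matroid of $G$ as a minor.*

We recall the definition of branch-width in section 5.2.

## 3 The Tetrahedron Inequality

We first prove the inequality by an explicit contraction map. We then show that, for fixed-point states on a natural family of geometries, it is the only obstruction to a hypergraph model.

### 3.1 Proof by Contraction

Label the vertices of $K_4$ by $0,1,2,3$, and read the indices $1,2,3$ cyclically. Let $A_i$ be the *spoke* from $0$ to $i$, and let $B_i$ be the *rim edge* between $i-1$ and $i+1$. Write
$$A=A_1A_2A_3,\qquad B=B_1B_2B_3,\qquad T_i=A_{i-1}A_{i+1}B_i,$$
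so that $B,T_1,T_2,T_3$ are the four triangles. For a function $F$ on the subsets of these six edges, define
$$Q(F)=F(B)+2\sum_{i}F(T_i)-F(\emptyset)-F(A)-2F(AB)-\sum_iF(B_iA_{i+1}).\tag{3.1}$$

**Theorem 3.1.** *In every hypergraph model with parties $Z,A_1,A_2,A_3,B_1,B_2,B_3$, the function $F(X)=S(ZX)$ obeys $Q(F)\ge0$.*

*Proof.* The input bits are $x_0$ for the term $F(B)$, of weight 1, and $x_i$ for $F(T_i)$, of weight 2. We write $2F(AB)$ as two terms and define seven output bits of weight 1:
$$y_\emptyset=x_0\wedge x_1\wedge x_2\wedge x_3,\qquad y_A=\operatorname{maj}(x_1,x_2,x_3),$$
$$y_{AB}=x_1\vee x_2\vee x_3,\qquad y'_{AB}=x_0\vee y_{AB},\qquad y_i=x_i\wedge(x_0\vee x_{i-1}).$$
The bit $y_i$ belongs to $F(B_iA_{i+1})$, and the index $i-1$ is cyclic in $\{1,2,3\}$.

We first check the occurrence vectors.

- The purifier has all input and output bits 0, and $Z$ has all of them 1.
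- The party $A_j$ sets the inputs $x_{j-1},x_{j+1}$, and hence exactly the outputs $y_A,y_{AB},y'_{AB},y_{j-1}$.
- The party $B_j$ sets the inputs $x_0,x_j$, and hence exactly the outputs $y_{AB},y'_{AB},y_j$.

These are the required images.

The map $f:x\mapsto y$ is monotone. Table 1 shows that it preserves total weight, that is, $\|f(x)\|_\beta=\|x\|_\alpha=x_0+2(x_1+x_2+x_3)$.

| $x_0$ | $x_1+x_2+x_3$ | $y_\emptyset$ | $y_A$ | $y_{AB}$ | $y'_{AB}$ | $y_1+y_2+y_3$ | total |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| 0 | 1 | 0 | 0 | 1 | 1 | 0 | 2 |
| 0 | 2 | 0 | 1 | 1 | 1 | 1 | 4 |
| 0 | 3 | 0 | 1 | 1 | 1 | 3 | 6 |
| 1 | 0 | 0 | 0 | 0 | 1 | 0 | 1 |
| 1 | 1 | 0 | 0 | 1 | 1 | 1 | 3 |
| 1 | 2 | 0 | 1 | 1 | 1 | 2 | 5 |
| 1 | 3 | 1 | 1 | 1 | 1 | 3 | 7 |

*Table 1: The contraction map for the tetrahedron inequality preserves weight.*

Now let $u$ and $v$ be the bitwise AND and OR of $x^1,\dots,x^k$. Every $f(x^j)$ lies between $f(u)$ and $f(v)$, so
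$$i^k_\beta\big(f(x^1),\dots,f(x^k)\big)\le\|f(v)\|_\beta-\|f(u)\|_\beta=\|v\|_\alpha-\|u\|_\alpha=i^k_\alpha(x^1,\dots,x^k).$$
Theorem 2.1 completes the proof. ∎

Weight-preserving contractions are an established tool for graph cuts [16], and a monotone one is used in [11] for the conditional Ingleton inequality. Holographic inequalities in which one party occurs in every term are studied in [17].

Three features of (3.1) will be used repeatedly. Its coefficients have absolute values summing to 14. It vanishes on constants and on additive functions $X\mapsto\sum_{e\in X}a_e$. Finally,
$$Q(r_{K_4})=2+12-0-3-6-6=-1.\tag{3.2}$$

To use the inequality inside a larger graph, we need to keep track of how a $K_4$ minor arises.

**Definition 3.1.** A **tetrahedron** $\tau$ in a graph $G$ consists of a set of edges $C$ and six further edges $A_i,B_i$, such that $C$ has four distinct components $V_0,\dots,V_3$ with $A_i$ joining $V_0$ to $V_i$ and $B_i$ joining $V_{i-1}$ to $V_{i+1}$. For a function $F$ on the subsets of $E$, we write $Q_\tau(F)$ for the value of $Q$ on $X\mapsto F(CX)$.

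A graph has a tetrahedron exactly when it has a $K_4$ minor. If $F(X)=S(ZX)$ comes from a hypergraph model whose parties are $Z$ and the edges of $G$, then merging $C$ into $Z$ gives $Q_\tau(F)\ge0$ for every $\tau$.

### 3.2 Explicit Analysis of Fixed-Point States

A *layout* of a loopless planar graph $G$ assigns to each vertex and each edge a region that is a topological disc. These discs are disjoint. The disc of an edge shares one boundary arc with the disc of each endpoint, and no other two discs touch. The parties are the edge discs and the union $Z$ of all the vertex discs. For example, a layout of two parallel edges is the Levin–Wen annulus.

Let $z_e$ and $w_e$ be the lengths of the interfaces of $e$ with $Z$ and with the exterior $O$. Let $w_0$ be the length of the interface between $Z$ and $O$.

**Theorem 3.2.** *Let $\sigma$ be a fixed-point state with $\gamma>0$, and consider its entropy vector on a layout of $G$.*

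*(a) If $G$ has a $K_4$ minor, then $F(X)=S_\sigma(ZX)$ has $Q_\tau(F)=-2\gamma$ for every tetrahedron $\tau$. The entropy vector has no hypergraph model.*

*(b) If $G$ has no $K_4$ minor, and all of $z_e,w_e,w_0$ exceed a constant depending only on $G$ and $\gamma/\alpha$, then the entropy vector has a model by an ordinary graph.*

*Proof.* For $X\subseteq E$, the region $ZX$ has $|V|-r_G(X)$ components and Euler characteristic $|V|-|X|$. By (2.2) and (2.3),
$$S_\sigma(ZX)=\alpha w_0-\gamma|V|+\sum_{e\notin X}\alpha z_e+\sum_{e\in X}(\alpha w_e-\gamma)+2\gamma\, r_G(X),\tag{3.3}$$
$$S_\sigma(X)=\sum_{e\in X}(\alpha z_e+\alpha w_e-\gamma).\tag{3.4}$$
Only the last term of (3.3) contributes to $Q_\tau$. On the six edges of $\tau$ we have $r_G(CX)=r_G(C)+r_{K_4}(X)$, so (3.2) proves (a).

For (b), take a gammoid representation from Theorem 2.2. Split each of its vertices into an arc of capacity 1, feed each element from a new terminal $e$, and drain the target vertices into a sink $O$. Give the remaining arcs a large finite capacity. By the max-flow min-cut theorem, $r_G(X)$ is the least capacity of the arcs leaving a set $W$ with $W\cap E=X$ and $O\notin W$. Multiply all capacities by $2\gamma$.

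Add a boundary vertex $Z$, and let $\xi$ be the indicator function of a cut with $\xi_Z=1$ and $\xi_O=0$. Then
$$\xi_u(1-\xi_v)=\tfrac12\big(|\xi_u-\xi_v|+|\xi_u-\xi_O|+|\xi_v-\xi_Z|-1\big).\tag{3.5}$$
Up to an additive constant, an arc $u\to v$ can therefore be replaced by three undirected edges $uv$, $uO$, $vZ$ of half its capacity.

Next, join every bulk vertex to both $Z$ and $O$ by edges of one large weight. This adds a constant to every cut that separates $Z$ from $O$. When $Z$ and $O$ are on the same side, it forces all bulk vertices to that side. No edge joins two terminals in $E$, so the resulting graph has entropies
$$S'(ZX)=g_0+2\gamma\,r_G(X),\qquad S'(X)=\sum_{e\in X}g_e,$$
where $g_0/\gamma$ and $g_e/\gamma$ depend only on $G$.

Finally, add edges $eZ$, $eO$ and $ZO$ with respective weights
$$\alpha z_e-\tfrac12g_e,\qquad \alpha w_e-\gamma-\tfrac12g_e,\qquad \alpha w_0-\gamma|V|-g_0+\tfrac12\sum_eg_e.$$
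We have $\alpha>0$, since a single cell has entropy $6\alpha-\gamma\ge0$. These weights are thus non-negative once the interfaces are long enough. The entropies of the graph now equal (3.3) and (3.4). ∎

In particular, the Levin–Wen annulus gives no sign of an obstruction. Part (a) also tolerates errors. It applies to any state whose ten entropies in (3.1) are each within less than $\gamma/7$ of (3.3), up to constant and additive terms. Corner contributions, for instance, are of this form and cancel.

## 4 Removing Spurious Contributions

After a circuit is applied, the deviations from (3.3) can be much larger than $\gamma$. We now show that, in a suitable graph, some tetrahedron is almost unaffected by the deviations of unfavorable sign. The statement concerns arbitrary submodular functions.

**Theorem 4.1.** *For every integer $m\ge1$ there is a loopless planar graph $G_m$ with at most $(32m^2)^m$ edges and the following property. Let $F$ be a submodular function on its edge set $E$, with*
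$$I_F(e:E\setminus e)\le\lambda\quad\text{for all }e\in E.\tag{4.1}$$
*Then $G_m$ has a tetrahedron $\tau$ such that*
$$Q_\tau(F)\le\frac{17\lambda}{m}-I_F(B_1:B_2\,|\,B_3C).\tag{4.2}$$

The edges $B_1$ and $B_2$ are parallel given $B_3C$, so the last term is of Levin–Wen type.

The basic tool is the familiar monogamy of conditional mutual information. By (4.1), the quantity $F(e|Y)$ can drop by at most $\lambda$ in total along an increasing chain of sets $Y$ that avoid $e$. We need to place all the unwanted terms on long chains at once. We first list these terms, and then treat those of the rim edges and those of the spokes in turn.

### 4.1 The Unwanted Terms

For a submodular $F$ on the six edges of $K_4$, put
$$\delta_i=I_F(B_i:B_{i-1}B_{i+1}|A),\qquad \varepsilon_i=I_F(A_i:T_i),\qquad \varepsilon'_i=I_F(A_i:B_{i-1}).$$
For a tetrahedron in a larger graph, the same symbols include conditioning on $C$.

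**Lemma 4.2.** *Every submodular $F$ on the edges of $K_4$ obeys*
$$Q(F)\le2(\delta_1+\delta_2)+\sum_i(2\varepsilon_i+\varepsilon'_i)-I_F(B_1:B_2|B_3).$$

*Proof.* Subtract a constant so that $F(\emptyset)=0$. Since $A_iT_i=AB_i$, we have
$$F(T_i)=F(A)+F(B_i|A)-F(A_i)+\varepsilon_i,\qquad F(B_{i-1}A_i)=F(B_{i-1})+F(A_i)-\varepsilon_i'.$$
Substituting into (3.1) gives
$$\begin{aligned}Q(F)={}&\sum_i(2\varepsilon_i+\varepsilon_i')+2\Big[\sum_iF(B_i|A)-F(B|A)\Big]\\&-3\Big[\sum_iF(A_i)-F(A)\Big]-\Big[\sum_iF(B_i)-F(B)\Big].\end{aligned}$$
The first bracket equals $\delta_1+I_F(B_2:B_3|A)$, which is at most $\delta_1+\delta_2$. The second is non-negative. The third equals $I_F(B_1:B_2B_3)+I_F(B_2:B_3)$, which is at least $I_F(B_1:B_2|B_3)$. ∎

### 4.2 A Triangular Frame

To control the $\delta_i$, we use a family of tetrahedra in which two rim edges can be moved while the third stays fixed.

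Replace each side of a large triangle by $m+1$ nearby parallel lines, numbered $0,\dots,m$ from the outside inward. The lines cross in three grids, one at each corner. Split each crossing into two vertices joined by a new edge, giving the two outward directions to one vertex and the two inward directions to the other. This preserves planarity.

Explicitly, the vertices are $x_i(k,l)$ and $y_i(k,l)$, for $i\in\{1,2,3\}$ and $0\le k,l\le m$. The edges are:

- an edge $a_i(k,l)$ from $x_i(k,l)$ to $y_i(k,l)$;
- edges from $y_i(k,l)$ to $x_i(k+1,l)$ and to $x_i(k,l+1)$, whenever these vertices exist;
- an edge $b_i(k)$ from $y_{i-1}(k,m)$ to $y_{i+1}(m,k)$.

The *line* $\ell_i(k)$ is the path that runs through the positions $(k,0),\dots,(k,m)$ of corner $i-1$, crosses $b_i(k)$, and runs through the positions $(m,k),\dots,(0,k)$ of corner $i+1$. Distinct lines with the same $i$ are vertex-disjoint. The lines $\ell_{i+1}(k)$ and $\ell_{i-1}(l)$ meet exactly in the edge $a_i(k,l)$.

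The vertices $c_i=y_i(m,m)$ are the corners of the central face. Place a new vertex $u$ in this face and join it to $c_1$ and $c_2$. We call the resulting graph $H$, and we call $u$ and $c_3$ its *poles*. It is planar, its poles lie on a common face, and it has $3(m+1)(3m+2)+2\le32m^2$ edges.

For $t\in\{1,\dots,m\}^3$, define
$$A_i(t)=a_i(t_{i+1},t_{i-1}),\qquad B_i(t)=b_i(t_i).$$
Let $C(t)$ consist of all edges of the lines $\ell_i(k)$ with $k\le t_i$, except these six.

**Lemma 4.3.** *These edges form a tetrahedron $\tau(t)$ in $H$. If a submodular function $F$ on the edges of $H$ obeys (4.1), then $\delta_1+\delta_2\le4\lambda/m$ for some $\tau(t)$.*

*Proof.* The six removed edges lie only on the three lines $\ell_i(t_i)$. They cut each of these into two outer and two inner pieces.

At corner $i$, the two inner pieces meet at $y_i(t_{i+1},t_{i-1})$. Their other vertices have positions $(t_{i+1},l)$ with $l>t_{i-1}$, or $(k,t_{i-1})$ with $k>t_{i+1}$. They therefore meet no other line used in $C(t)$, and together they form a component $V_i$.

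The three lines $\ell_i(0)$ are intact and meet pairwise. Every other intact line, and every outer piece, meets one of them. All of these therefore form a single component $V_0$. By construction, $A_i$ joins $V_0$ to $V_i$, and $B_i$ joins $V_{i-1}$ to $V_{i+1}$.

Now put $D(t)=C(t)A(t)$, so that
$$\delta_1(t)=F\big(B_1(t)\,|\,D(t)\big)-F\big(B_1(t)\,|\,D(t)B_2(t)B_3(t)\big).$$
If $t'=t+(0,1,1)$, then $B_1(t')=B_1(t)$ and
$$D(t)\subseteq D(t)B_2(t)B_3(t)\subseteq D(t'),$$
and none of these sets contains $B_1(t)$. The values of $\delta_1$ along a diagonal of direction $(0,1,1)$ thus sum to at most $\lambda$. The cube $\{1,\dots,m\}^3$ splits into $m(2m-1)$ such diagonals, so the average of $\delta_1$ is at most $2\lambda/m$. The direction $(1,0,1)$ gives the same bound for $\delta_2$. ∎

### 4.3 Nesting the Frames

To control the $\varepsilon_i$ and $\varepsilon_i'$, we let one edge serve as a spoke on many scales. In a graph with two poles, call a pair $(p,P)$ *pivotal* if $P$ is a set of edges that does not connect the poles, and $p$ is an edge such that $Pp$ does. The two ends of $p$ are then connected within $P$ to the two poles, one to each.

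**Lemma 4.4.** *Fix $t$ and $i$, and let $Y$ be either $T_i(t)$ or $B_{i-1}(t)$. Then $H$ has a pivotal pair $(A_i(t),P)$ with $P\supseteq C(t)Y$.*

*Proof.* At each corner $j$, consider the vertices with $k\ge t_{j+1}$ and $l\ge t_{j-1}$, other than $x_j(t_{j+1},t_{j-1})$. Those not in $V_j$ are isolated in $C(t)$. Add to $C(t)$ all the edges among the vertices considered at that corner. The four components remain distinct, and $V_j$ now contains $c_j$.

If $Y=T_i$, add $T_i$. This merges the four components into two blocks, $V_i$ and $V_0V_{i-1}V_{i+1}$. If $Y=B_{i-1}$, add $B_{i-1}$ and $A_{i-1}$. This gives the blocks $V_iV_{i+1}$ and $V_0V_{i-1}$.

In both cases $A_i$ joins the two blocks, and each block contains some $c_j$. The block that avoids $c_3$ thus contains $c_1$ or $c_2$. Adding the edge from $u$ to such a vertex gives $P$. ∎

*Proof of Theorem 4.1.* Let $H^{(0)}$ be a single edge, with its ends as poles. Obtain $H^{(h+1)}$ from $H$ by replacing each edge with a copy of $H^{(h)}$ attached at its poles, and keep the poles of $H$. By induction, each $H^{(h)}$ is planar with its poles on a common face. Set $G_m=H^{(m)}$.

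Call a tetrahedron *good* if $\delta_1+\delta_2\le4\lambda/m$ and all six of the $\varepsilon_i,\varepsilon'_i$ are at most $\lambda/m$. By Lemma 4.2, a good tetrahedron satisfies (4.2). Suppose that there is none. We claim that each copy of $H^{(h)}$ arising in the construction of $G_m$ has a pivotal pair $(p,P)$ with
$$I_F(p:P)\ge h\lambda/m,\tag{4.3}$$
and that the inequality is strict when $h\ge1$. For $h=m$, this contradicts (4.1).

For $h=0$, take $P=\emptyset$. Now consider a copy of $H^{(h+1)}$. For each edge $e$ of $H$, choose a pivotal pair $(p_e,P_e)$ obeying (4.3) in the copy of $H^{(h)}$ that replaces $e$. Put $R=\bigcup_eP_e$, and write $\hat X=\{p_e:e\in X\}$ for a set $X$ of edges of $H$.

Two vertices of $H$ are connected by $R\hat X$ exactly when they are connected by $X$ in $H$. Moreover, the ends of $p_e$ are connected within $R$ to the ends of $e$. Hence each tetrahedron of $H$ lifts to one of $G_m$, with $C$ replaced by $R\hat C$. Likewise, each pivotal pair $(e,P')$ of $H$ lifts to a pivotal pair $(p_e,R\hat P')$ of our copy.

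The function $X\mapsto F(R\hat X)$ is submodular and obeys (4.1). Lemma 4.3 therefore supplies a $t$ whose lifted tetrahedron has $\delta_1+\delta_2\le4\lambda/m$. This tetrahedron is not good. So there are a spoke $e=A_i(t)$ and a set $Y\in\{T_i(t),B_{i-1}(t)\}$ with
$$I_F\big(p_e:\hat Y\,|\,R\hat C(t)\big)>\lambda/m.$$
Take $P'\supseteq C(t)Y$ from Lemma 4.4, and set $P=R\hat P'$. The pair $(p_e,P)$ is pivotal. Along the chain
$$\emptyset\subseteq P_e\subseteq R\hat C(t)\subseteq R\hat C(t)\hat Y\subseteq P,$$
the quantity $F(p_e|\,\cdot\,)$ never increases. It drops by at least $h\lambda/m$ at the first step and by more than $\lambda/m$ at the third. Thus $I_F(p_e:P)>(h+1)\lambda/m$, which proves the claim. ∎

Combining Theorems 3.1 and 4.1 with (2.1) gives a constraint on hypergraphs that makes no reference to an area law.

**Corollary 4.5.** *Consider a hypergraph model whose parties are $Z$ and the edges of $G_m$, with $S(e)\le s$ for every edge $e$. Then there are a set of edges $X$ and two edges $e,f$, parallel given $X$, such that*
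$$I(e:f\,|\,ZX)\le 34s/m.$$

## 5 Quantum States without Hypergraph Models

We now give two families of states in which every parallel pair has conditional mutual information bounded away from zero, independently of $m$.

### 5.1 Topological Phases

Fix $d\ge1$, and write $X^{+k}$ for the set of cells within distance $k$ of $X$. We need to draw a large planar graph while keeping the regions assigned to its edges of bounded size.

A *drawing* of a loopless planar graph $G$ consists of a cell $o_e$ for each edge and a connected region $\Gamma_v$ for each vertex, all disjoint, whose union $\Gamma$ has two properties.

1. For $e=vw$, the part of $\Gamma$ within distance $20d$ of $o_e$ is a straight row of $40d+1$ cells centered on $o_e$. One half of the row lies in $\Gamma_v$ and the other in $\Gamma_w$.
2. Cells of different regions $\Gamma_v,\Gamma_w$ are more than $20d$ apart, unless they lie on the same such row.

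To obtain a drawing, embed $G$ in the plane so that every edge has a straight piece along a lattice direction. Cut each edge at the midpoint of that piece, magnify the picture, and approximate it by cells.

We assign to the drawing the disjoint regions
$$L_e=o_e^{+5d},\qquad Z=\Gamma^{+d}\setminus\bigcup_eL_e,$$
and write $L_X=\bigcup_{e\in X}L_e$. Each $L_e$ has $75d^2+15d+1\le91d^2$ cells, regardless of $G$.

The next statement is a version of the universal lower bound of [14], from which we also borrow the removal of gates in the first step. We give a proof because our conditioning regions have extra holes and components.

**Proposition 5.1.** *Let $\rho=U\sigma U^\dagger$, where $\sigma$ is a fixed-point state with topological term $\gamma$ and $U$ has depth $d$. If $e$ and $f$ are parallel given $X$, then*
$$I(L_e:L_f\,|\,ZL_X)_\rho\ge2\gamma.$$

*Proof.* Write $o=o_e$ and $J=o^{+4d}$. The gates in the forward light cone of $J$ are supported in $L_e$ and can be moved to the end of the circuit. Thus $U=U'U''$, where $U'$ acts within $L_e$, and $U''$ has depth $d$ and has no gate acting on $J$. Each of the four regions in the conditional mutual information either contains $L_e$ or is disjoint from it. We may therefore replace $\rho$ by $\rho''=U''\sigma U''^\dagger$.

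Define
$$P=\big((\Gamma^{+d}\cap L_e)\setminus J\big)\cup\big((\Gamma\cap J)\setminus o\big),\qquad Y=ZL_XP.$$
Since $o$ and $P$ are disjoint parts of $L_e$, the chain rule and strong subadditivity give
$$I(L_e:L_f|ZL_X)_{\rho''}\ge S_{\rho''}(o|Y)-S_{\rho''}(o|YL_f).\tag{5.1}$$
We compare each term with a conditional entropy of $\sigma$.

Let $n_1,n_2$ be the two neighbors of $o$ in its row. Suppose that a region $W$ contains $n_1$ and $n_2$, but neither $o$ nor any of its other neighbors. Adding $o$ to $W$ raises the perimeter by 2 and lowers the Euler characteristic by 1. By (2.2) and (2.3),
$$S_\sigma(o|W)=\begin{cases}2\alpha+\gamma&\text{if }n_1,n_2\text{ lie in different components of }W,\\ 2\alpha-\gamma&\text{if they lie in the same component.}\end{cases}\tag{5.2}$$

*The first term.* The backward light cone of $Y$ under $U''$ lies in
$$Y^+=(Y\cap J)\cup\big((Y\setminus J)^{+d}\setminus J\big).$$
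Hence $\rho''_{oY}$ is obtained from $\sigma_{oY^+}$ by a channel acting on $Y^+$ alone. Data processing gives $S_{\rho''}(o|Y)\ge S_\sigma(o|Y^+)$.

Let $\Gamma_v^\circ$ consist of the cells of $\Gamma_v$ at distance more than $3d$ from every $o_g$, and put $\Omega_v=\Gamma_v\cup(\Gamma_v^\circ)^{+2d}$. Each cell of $Z$ or of $P\setminus J$ is within distance $d$ of $\Gamma$ and more than $4d$ from every $o_g$. It is therefore within distance $d$ of some $\Gamma_v^\circ$, and so
$$Y^+\subseteq\bigcup_v\Omega_v\ \cup\ \bigcup_{g\in X}o_g^{+6d}.$$
Distinct sets $\Omega_v$ do not touch. Indeed, by property 2 they could only do so across a row, and there each $\Gamma_v^\circ$ stops more than $3d$ short of the center. By property 1, the ball $o_g^{+6d}$ touches no other such ball, and it touches $\Omega_v$ only if $v$ is an end of $g$.

The ends of $e$ lie in different components of $X$. It follows that $n_1$ and $n_2$ lie in different components of $Y^+$, and (5.2) gives $S_{\rho''}(o|Y)\ge2\alpha+\gamma$.

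*The second term.* The ends of $e$ are connected by $Xf$. So there is a simple path of cells $Y^-\subseteq\Gamma\setminus o$ from $n_1$ to $n_2$ that uses $o_g$ only for $g\in Xf$. For any other edge $g\ne e$, the halves of its row are dead ends, so the path stays more than $6d$ from $o_g$. Consequently,
$$(Y^-\cap J)\cup\big((Y^-\setminus J)^{+d}\setminus J\big)\subseteq YL_f.$$
The left side contains the backward light cone of $Y^-$ under $U''^\dagger$. Hence $\sigma_{oY^-}$ is obtained from $\rho''_{oYL_f}$ by a channel acting on $YL_f$ alone. Data processing and (5.2) give
$$S_{\rho''}(o|YL_f)\le S_\sigma(o|Y^-)=2\alpha-\gamma.$$
Substituting both bounds into (5.1) proves the proposition. ∎

We can now prove the main result. An $N\times N$ *window* is a rhombus of $N^2$ cells.

**Theorem 5.2.** *For all $\gamma>0$ and integers $\kappa\ge2$, $d\ge1$ there is an $N_0$ with the following property. Let $\sigma$ be a fixed-point state with topological term $\gamma$ and cells of dimension at most $\kappa$. Let $\rho=U\sigma U^\dagger$ for a circuit $U$ of depth $d$. Then every $N\times N$ window with $N\ge N_0$ contains seven disjoint regions $Z,A_i,B_i$ for which $F(X)=S_\rho(ZX)$ has*
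$$Q(F)\le-\gamma\lfloor N/N_0\rfloor^2.$$
*Consequently, for every hypergraph model whose parties are the cells of the window, there is a region $X$ with*
$$\big|S_{\rm model}(X)-S_\rho(X)\big|\ge\frac{\gamma}{14}\lfloor N/N_0\rfloor^2.$$

*Proof.* Put $s=91d^2\log\kappa$ and $m=\lceil34s/\gamma\rceil$. Fix a drawing of $G_m$, and choose $N_0$ so that $\Gamma^{+20d}$ fits in an $N_0\times N_0$ window.

The function $X\mapsto S_\rho(ZL_X)$ is submodular, and by (2.1) it obeys (4.1) with $\lambda=2s$. Theorem 4.1 and Proposition 5.1 give a tetrahedron with
$$Q_\tau\le\frac{34s}{m}-2\gamma\le-\gamma.$$
The corresponding seven regions are $ZL_C$ and the regions $L_e$ of its six edges.

An $N\times N$ window contains $\lfloor N/N_0\rfloor^2$ disjoint windows of side $N_0$. Choose seven regions in each of them as above, and merge the regions that have the same label. The $d$-neighborhoods of regions in different small windows do not touch, so $\rho$ factorizes over the copies. The entropies therefore add, and so do the values of $Q$.

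The last statement follows from Theorem 3.1, because the coefficients of $Q$ have absolute values summing to 14. ∎

The order $N^2$ is optimal, since every entropy in the window is at most $N^2\log\kappa$. The hypothesis $\gamma>0$ is also needed: for $\gamma=0$, the right side of (2.3) is a graph cut function.

### 5.2 CSS States

Up to single-qudit unitaries, a CSS state over $\mathbb F_q$ is the uniform superposition of the words of a linear code $\mathcal C\subseteq\mathbb F_q^n$. Let $r$ be the rank function of the matroid formed by the columns of a generator matrix. The Schmidt spectrum across a set of qudits $X$ is flat, of rank $|\mathcal C|/(|\mathcal C_X||\mathcal C_{X^c}|)$, where $\mathcal C_X$ is the subcode supported in $X$. Thus
$$S(X)=\big(r(X)+r(X^c)-\dim\mathcal C\big)\log q.\tag{5.3}$$

Consider trees of maximum degree 3 whose leaves are the qudits. Each edge of such a tree defines a bipartition. The *entanglement width* [18] is the minimum, over these trees, of the largest entropy across an edge. For a CSS state, this width divided by $\log q$ is the branch-width of the matroid, up to a conventional shift by 1.

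**Theorem 5.3.** *For every prime power $q$ there is a positive integer $w(q)$ with the following property. If a hypergraph model, with one party per qudit, reproduces every entropy of a CSS state over $\mathbb F_q$ with error less than $(\log q)/28$, then the state has entanglement width at most $w(q)\log q$.*

*Proof.* Take $w(q)$ from Theorem 2.3 for the graph $G=G_{68}$, and suppose that the width is larger. The cycle matroid of $G$ is then obtained by contracting a set $Z$ of qudits and deleting another set. Identify the remaining qudits with the edges of $G$, so that $r(ZX)=r(Z)+r_G(X)$.

Put $F(X)=S(ZX)/\log q$. By (5.3), $F$ is the sum of $r_G$, a constant, and the submodular function $X\mapsto r((ZX)^c)$. Hence $I_F(e:f|X)\ge1$ whenever $e$ and $f$ are parallel given $X$. By (2.1), condition (4.1) holds with $\lambda=2$.

Theorem 4.1 now gives a tetrahedron with $Q_\tau(F)\le34/68-1=-1/2$. By Theorem 3.1, every hypergraph model misses one of the entropies in $Q_\tau$ by at least $(\log q)/28$. ∎

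Large square-lattice cluster states are CSS states up to local Hadamard gates, and they have unbounded width [18]. They therefore have no hypergraph model with one party per qubit.

The same holds for a CSS state on more than $2w(q)$ qudits in which every set of $2w(q)$ qudits is maximally mixed. To see this, root any tree at a leaf and take a minimal subtree with more than $w(q)$ leaves. It has at most $2w(q)$ leaves, so its entropy exceeds $w(q)\log q$.

The dependence on $q$ cannot be removed. For $q\ge n$, a Reed–Solomon code of dimension $\lfloor n/2\rfloor$ gives an absolutely maximally entangled state. Its entropies are those of a star graph, while its width is at least $(n/3)\log q$.

## 6 Discussion and Future Directions

We have shown that hyperedges cannot supply the topological term of a two-dimensional area law. For fixed-point states with $\gamma>0$ and bounded local dimension, no finite-depth circuit repairs this, and the discrepancy grows with the volume. This does not settle the proposal of [3] for higher derivative gravity in general. It does exclude a hypergraph description of any entropy functional that takes the form (3.3), with $\gamma>0$, on a layout of $K_4$. We close with three directions for further work.

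### 6.1 Beyond Finite Depth

The regions in Theorem 5.2 depend on the state, and the size of our construction grows faster than exponentially in $d$. For this reason the proof does not extend directly to quasi-local evolution, whose tails would have to be controlled over the whole drawing. Such states, and chiral phases, are covered here only when the area law holds to the accuracy described after Theorem 3.2.

A smaller graph $G_m$ would help. In terms of the number $n$ of edges, the bound in Corollary 4.5 is $O(s\log\log n/\log n)$. On the other hand, joining all pairs of edge parties with weight $s/(n-1)$ gives a graph model with $I(e:f|ZX)=2s/(n-1)$ for all $e,f,X$. We do not know where the best rate for planar graphs lies between these two.

### 6.2 General Stabilizer States

The proof of Theorem 5.3 uses the splitting (5.3) of the entropy into two submodular parts, one of which is a matroid rank function. General stabilizer states need not split in this way. Whether a hypergraph model forces bounded entanglement width for all qubit stabilizer states remains open.

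### 6.3 Other Min-Cut Models

Some natural extensions of hypergraphs still obey Theorem 3.1. By (3.5), a directed edge can be replaced by undirected ones, up to a constant, in every cut that contains $Z$ and excludes $O$.

One may also replace the GHZ state on a hyperedge by any permutation-symmetric state, such as a Dicke state. Its entropy is a concave function of the number $k$ of its vertices in the cut. Such a function is a linear term plus a non-negative combination of the functions $\min(k,j)$, and each of these is the min-cut of a directed star. A model of the states in Theorem 5.2 therefore needs an ingredient beyond both extensions. Finding a simple one that still admits proofs by contraction is an open problem.
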